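# Near-Minimax Rates for Byzantine Federated Learning from Markovian Data When It Is Unknown Which Agents Mix Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated optimization with $N$ agents, of which $f$ are Byzantine. The honest agents sample gradients with bounded noise along independent Markov chains. Their mixing times obey a given list of upper bounds, but nobody knows which bound belongs to which agent. We give an explicit rate for every such list. A method with two elimination steps attains it for a common smooth Polyak–Łojasiewicz (PŁ) cost, and we prove a lower bound of the same form for all algorithms. The two bounds differ by logarithmic factors, the condition number, and one constant in a counting constraint. That constant is immaterial if the fastest three quarters of the list have no large jumps. The leading $1/k$ term, where $k$ is the number of samples per agent, need not involve the slowest agent. However, slow honest agents can be as harmful as Byzantine ones long after their chains have mixed, for a time quadratic in their mixing time.

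## I. Introduction

Consider $N$ agents connected to a server. Agent $i$ has a cost $q^i:\mathbb R^d\to\mathbb R$. An unknown set of $f$ agents is Byzantine. These agents see the whole past and present of the network and may send anything. The other $N-f$ agents form the honest set $\mathcal H$.

**Exact fault-tolerance problem:** minimize $q_{\mathcal H}=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}q^i$.

This requires $2f$-redundancy, meaning that any $N-2f$ honest costs together have the same minimizers as $q_{\mathcal H}$ [2]. Identical costs are the basic example. Dutta and Doan [1] obtained an $\mathcal O(1/k)$ rate from i.i.d. gradient samples. Their agents average gradients on a fast time scale, and the server applies the comparative elimination filter of [3]. Averaging removes honest noise, so only a faulty agent can keep deviating.

For dependent data, this separation takes a different amount of time at each agent. An agent cannot tell how long it needs, because its chain may have a rare and long-lived state that has not yet appeared. Waiting for the slowest agent wastes the fast ones. Trusting the agents that look fast rewards both Byzantine agents and misleading honest ones. We ask what the best possible rate is.

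We describe the network by a *profile* $1\le\tau_1\le\dots\le\tau_N$. The first $N-f$ entries are integers, and the $i$-th fastest honest agent has mixing time at most $\tau_i$. The last $f$ entries equal $\infty$. For $1\le n\le m\le N$ and $h=N-m$, put

$$
E_k(n,m)=\frac{\tau_n}{k}\Big(\frac1n+\frac{h^2}{n^2}\Big)+\frac1{n^2k^2}\Big(h^2\tau_m^2+\sum_{i=m-n+1}^{m}\tau_i^2\Big),\tag{1}
$$

$$
\Phi_\gamma(k)=\min\{E_k(n,m):\ \tau_m\le k,\ n>\gamma h\},\qquad \min\emptyset=\infty .\tag{2}
$$

Here $n$ agents are used, and all but the $m$ fastest are counted as faulty. The first term of (1) is the error of $n$ fast agents facing $h$ faults. The second is the cost of slow agents that look fast. Note that $\Phi_\gamma(ak)\le\Phi_\gamma(k)/a$ for $a\ge1$.

**Main contribution.** Let the noise be bounded by $\sigma$, and let the honest agents share an $L$-smooth, $\mu$-PŁ cost. The following statements suppress logarithmic factors and $L/\mu$ in the horizon, and an exponentially small transient.

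- Optimality gap $(\sigma^2/\mu)\Phi_2(k)$ is attainable with high probability (Theorem 1). The profile is used only to choose two integers. For $f<N/3$, the leading term as $k\to\infty$ is attainable with no knowledge of the mixing times. Non-identical costs are covered under a dissimilarity condition.
- For every profile, no algorithm can guarantee a gap below $(\sigma^2/\mu)\min\{\Phi_{1/10}(k),1\}$ (Theorem 2).
- The bounds match if the fastest three quarters of the profile vary regularly, whatever the slowest quarter is (Corollary 1).

For example, let $f=0$, let a tenth of the agents have mixing-time bound $T$, and let the others have bound $\tau\le T/N$. In the worst case, collaboration brings essentially no gain until $k\approx T^2/(N\tau)$. The rate $\tau/(Nk)$ is reached only at $k\approx T^2/\tau$.

### A. Related work

For i.i.d. light-tailed data, the factor $1/N+f^2/N^2$ is known from [4], [5]. The role of local averaging was identified in [6].

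For a single chain, the dependence on the mixing time was studied in [7], and [8] adapts to an unknown mixing time. Linear speedup under Markovian sampling without faults was proved in [9].

The closest Byzantine result is that of Maity and Mitra [10] on federated Q-learning. They subsample at a spacing proportional to the worst mixing time, and their bounds scale with it. We treat optimization rather than Q-learning, and study the dependence on the whole profile.

Chen et al. [11] aggregate batches of unequal sizes, so each honest agent knows its own precision. Mean estimation with unknown unequal variances is studied in [12], [13] for Gaussian observations. In our problem an agent can observe part of its noise, while the remainder is hidden and need not be symmetric. The difficulty of estimating a mixing time from one path is quantified in [14].

Several of our tools are classical: blocking [15], multiscale statistics [16], distance-based filters [3], [17], and lower bounds by moment matching [18], [19]. The main new ingredient is a recursive construction in which agents at each mixing scale erase the evidence left by those at the preceding scale.

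## II. Two-Time-Scale Descent with Double Elimination

Gradients are sampled at every time step, while the model moves once every $3K$ steps. The server eliminates agents twice, first by the fluctuation of their samples and then by distance.

**Algorithm 1.** *Input:* $x_0$ and integers $J,K,n,h$ with $n>2h$. For $j=0,\dots,J-1$:

1. The server broadcasts $x_j$. For the next $3K$ steps, agent $i$ draws samples $g^i_1,\dots,g^i_{3K}$ of $\nabla q^i(x_j)$.
2. After $K$ steps, agent $i$ sends the *score*
$$s^i=\max_I\ |I|^{-1/2}\Big\|\sum_{t\in I}(g^i_t-\bar g^i)\Big\|,$$
where $I$ ranges over the subintervals of $\{1,\dots,K\}$ and $\bar g^i$ is the average of these $K$ samples.
3. The server sorts the scores as $s_{(1)}\le\dots\le s_{(N)}$. It immediately fixes the set $\mathcal S$ of the $n$ agents with the smallest scores.
4. After $3K$ steps, each $i\in\mathcal S$ sends the *report* $y^i=\frac1K\sum_{t=2K+1}^{3K}g^i_t$.
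5. The server finds the smallest ball that is centered at a report and contains at least $n-h$ reports. It averages $n-h$ reports from this ball to obtain $\hat g_j$.
6. The server sets $x_{j+1}=x_j-\hat g_j/L$.

Invalid scores are replaced by $\infty$ and invalid reports by $0$. The unused middle window makes the reports nearly independent of the selection.

## III. Technical Assumptions and Preliminaries

The letter $C$ denotes absolute constants. The *mixing time* of a kernel $P$ is the least $t\ge1$ such that $\|P^t(u,\cdot)-P^t(v,\cdot)\|_{\rm TV}\le\frac12$ for all states $u,v$.

**Assumption 1.** The honest agents have independent finite-state Markov chains $(\Delta^i_t)$, with arbitrary initial states and with mixing times that obey the profile. At step $t$, agent $i$ observes one sample $\nabla q^i(x;\Delta^i_t)$ at a point $x$ of its choice. The stationary mean of this sample is $\nabla q^i(x)$, and
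$$\|\nabla q^i(x;\Delta)-\nabla q^i(x)\|\le\sigma\quad\text{for all }x,\Delta .$$
The algorithm sees only the samples. Nobody sees future transitions.

Bounded noise is a stronger requirement than the bounded variance assumed in [1].

**Assumption 2.** For some $\zeta\ge0$, all $x$ and all $i\in\mathcal H$,
$$\|\nabla q^i(x)-\nabla q_{\mathcal H}(x)\|\le\zeta\|\nabla q_{\mathcal H}(x)\|.$$

Identical costs give $\zeta=0$. The assumptions on the costs in [1] give $\zeta\le1+L/\mu$, since they imply $\|\nabla q^i(x)\|\le L\|x-x^\star\|\le(L/\mu)\|\nabla q_{\mathcal H}(x)\|$.

A small score does not prove that an agent mixes fast. It does bound the agent's variance up to a lower-order term. All lemmas are proved in the Appendix.

**Lemma 1.** Fix an iteration and an honest agent $i$ with mixing time at most $\tau$. Let $\Lambda\ge1$ be an integer with $\ell=\Lambda\tau\le K/4$. Let $v^i$ be the expected squared norm of the sum of $\ell$ consecutive noise terms at $x_j$ under stationarity. Given the past, with probability at least $1-CK^32^{-\Lambda}$,
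$$
(s^i)^2\le C\sigma^2\Lambda^2\tau,\qquad v^i\le2\ell(s^i)^2+\frac{16\sigma^2\Lambda\ell^3}{K}.\tag{3}
$$

## IV. Main Results

### A. Upper bound under the PŁ condition

**Assumption 3.** The function $q_{\mathcal H}$ has an $L$-Lipschitz gradient and minimum value $q^\star$. It satisfies $\|\nabla q_{\mathcal H}(x)\|^2\ge2\mu(q_{\mathcal H}(x)-q^\star)$ for some $\mu\in(0,L]$. We write $\kappa=L/\mu$.

**Lemma 2.** Let Assumptions 1 and 2 hold, let $h=N-m$, and let $4\Lambda\tau_m\le K$. Suppose that $n$, which may depend on the scores, satisfies
$$
2h<n\le m,\qquad \zeta(N-n+7h)\le n/4.\tag{4}
$$
Given the past, the following hold with probability at least $1-CNK^32^{-\Lambda}$. First, $s_{(i)}^2\le C\sigma^2\Lambda^2\tau_i$ for all $i\le m$. Second, $\|\hat g_j-\nabla q_{\mathcal H}(x_j)\|\le\frac12\|\nabla q_{\mathcal H}(x_j)\|+\eta_j$, where
$$
\eta_j^2=\frac{C\Lambda s_{(n)}^2}{K}\Big(\frac1n+\frac{h^2}{n^2}\Big)+\frac{C\sigma^2\Lambda^4}{n^2K^2}\Big(h^2\tau_m^2+\sum_{i=m-n+1}^m\tau_i^2\Big).\tag{5}
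$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, take an integer $\Lambda\ge C_0\log(2Nk)$, and set
$$J=\lceil2\kappa\Lambda\rceil,\qquad K=\lfloor k/(3J)\rfloor,\qquad k_-=\frac{k}{C_0\kappa\Lambda^4}.$$

(a) Let $h=N-m$. If (4) holds and $\tau_m\le k_-$, then with probability at least $1-e^{-\Lambda/2}$,
$$
q_{\mathcal H}(x_J)-q^\star\le e^{-\Lambda}\big(q_{\mathcal H}(x_0)-q^\star\big)+\frac{\sigma^2}{\mu}E_{k_-}(n,m).\tag{6}
$$
In particular, for $\zeta=0$ the best choice of $(n,h)$ gives $\Phi_2(k_-)$.

(b) Let $\zeta=0$, $f<N/3$ and $\tau_{N-f}\le k_-$. Take $h=f$, and in each iteration let $n$ minimize $s_{(n)}^2(1/n+f^2/n^2)$ over $2f<n\le N-f$. Then (6) holds with the same probability and with $E_{k_-}(n,m)$ replaced by
$$
\min_{2f<n\le N-f}\frac{\tau_n}{k_-}\Big(\frac1n+\frac{f^2}{n^2}\Big)+\frac{\tau_{N-f}^2}{k_-^2}.
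$$

*Remark.* The method uses at most $k$ samples per agent and $\mathcal O(\kappa\Lambda)$ communication rounds. Version (b) uses neither $\sigma$ nor any mixing time, and it has the same leading term as $\Phi_2$. For the non-identical costs of [1], the choice $n=m=N-f$ satisfies (4) when $f/(N-f)\le1/(64\kappa)$. Up to the constant, this is the condition imposed there.

*Proof.* For large $C_0$ we have $K\ge k/(18\kappa\Lambda)\ge4\Lambda\tau_m$. By a union bound, the conclusions of Lemma 2 hold in all $J$ iterations with probability at least $1-e^{-\Lambda/2}$.

Write $F_j=\nabla q_{\mathcal H}(x_j)$. Smoothness gives
$$
q_{\mathcal H}(x_{j+1})\le q_{\mathcal H}(x_j)-\frac{\|F_j\|^2}{2L}+\frac{\|\hat g_j-F_j\|^2}{2L}\le q_{\mathcal H}(x_j)-\frac{\|F_j\|^2}{4L}+\frac{\eta_j^2}{L}.
$$
Applying the PŁ inequality and iterating,
$$
q_{\mathcal H}(x_J)-q^\star\le\Big(1-\frac1{2\kappa}\Big)^J\big(q_{\mathcal H}(x_0)-q^\star\big)+\frac2\mu\max_j\eta_j^2 .
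$$

For (a), insert $s_{(n)}^2\le C\sigma^2\Lambda^2\tau_n$ and the bound on $K$ into (5).

For (b), the chosen $n$ minimizes the first term of (5), so that term may be bounded using any $n$ in the allowed range. The second term is always at most $C\sigma^2\Lambda^4\tau_{N-f}^2/K^2$. ∎

### B. Lower bound for strongly convex costs

A *source* is a finite-state Markov chain with a fixed initial state and a real output $W$. Its *mean* is the stationary mean of $W$. The next lemma hides the mean of a group of sources by mixing in a few slower ones.

**Lemma 3.** Let $k\ge36$ and $\Lambda=\lceil C_0\log(2Nk)\rceil$, with $C_0$ a sufficiently large absolute constant. Consider either of two cases:

- *noisy:* $c=\frac16\sqrt{\tau/k}$ for an integer $1\le\tau\le k$;
- *quiet:* $1/k\le c\le1/6$.

Put $c_r=6^rc$, $t_r=6kc_r$ and $R=\max\{r:c_r\le1/3\}$. Let $0<\theta\le c/(4\Lambda^2)$, $0<\varepsilon\le1/2$ and $\rho\in\{0,\dots,R+1\}$, with $\rho\ge1$ in the quiet case. There are distributions $\Pi_0,\Pi_1$ over sources with the following properties.

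(i) Every source from $\Pi_a$ has mean $a\theta$, and its outputs lie in an interval of length $\Lambda$.

(ii) Every source has a *level* in $\{0,\dots,\rho\}$. Sources of level $r\ge1$ have mixing time at most $t_r$ and total probability at most $12\Lambda^2\theta/c_r+\varepsilon\mathbf 1\{r=\rho\le R\}$.

(iii) In the noisy case, level-0 sources have mixing time at most $\tau$. In the quiet case, their mixing time is $1$ under $\Pi_0$ and at most $t_1$ under $\Pi_1$.

(iv) Draw $n'\le N$ sources independently and observe $k$ outputs of each. The laws of the observations under $\Pi_0$ and $\Pi_1$ are within total variation
$$\Lambda^{-2}+C\,\frac{\theta}{c_\rho}\sqrt{\frac{n'}{\varepsilon}}\ \mathbf 1\{\rho\le R\}.$$

**Theorem 2.** Let $\Gamma=(C_1\log(2Nk))^{C_1}$ for a sufficiently large absolute constant $C_1$. Fix a profile and $\mu,\sigma>0$. Consider any algorithm that uses $k$ samples per agent. It may be randomized, know the profile, and communicate without limit. There is an instance satisfying Assumption 1, with $d=1$ and $q^i(x)=\frac\mu2(x-x^\star)^2$ for all $i$, on which its output $\hat x$ satisfies
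$$
q_{\mathcal H}(\hat x)-q^\star\ge\frac{\sigma^2}{\mu}\min\Big\{\Phi_{1/10}(\Gamma k),\frac1\Gamma\Big\}
$$
with probability at least $1/3$.

*Remark.* In these instances the Byzantine agents follow the protocol, using chains that have the correct stationary mean. Slow mixing alone produces the whole lower bound.

*Proof.* By enlarging $C_1$ we may assume $k\ge36$. Take $\Lambda$ from Lemma 3 and put
$$
A=\Lambda^7,\qquad\theta^2=\min\{\Phi_{1/10}(A^5k),(6A)^{-2}\},\qquad u(t)=\#\{i:\tau_i>t\}.
$$
For $a\in\{0,1\}$ we construct a random collection of $N$ sources, all with mean $a\theta$.

*Step 1: groups.* Let $n_0=\#\{i:\tau_i\le36kA^2\theta^2\}$.

If $n_0\ge1$, form two quiet groups of $2n_0$ agents each, with *rank* $n=n_0$ and $c=A\theta$. Step 2 shows that there are enough agents for this. Note that $1/k\le1/(6\sqrt k)\le c\le1/6$.

Divide the remaining agents into groups of ranks $n=2^g(n_0+1)$, $g=0,1,\dots$. The group of rank $n$ has $4n$ agents, except that the last group may be smaller. All ranks are at most $N$.

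If $\tau_n>k$, every agent in the group outputs $k$ zeros and then enters an absorbing state with output $a\theta$. Such agents have mixing time at most $\tau_n$, reveal nothing, and are assigned level 0. Otherwise the group is noisy, with $\tau=\tau_n$.

Every noisy or quiet group thus satisfies
$$
c\ge A\theta,\qquad\tau_n\le36kc^2.\tag{7}
$$

*Step 2: the choice of $\rho$.* Fix such a group, of rank $n$. Call a level $r\in\{1,\dots,R+1\}$ *affordable* if $u(t_r)c_r\ge60An\theta$. Put $\bar u_0=n$ and $\bar u_r=\min\{n,u(t_r)\}$ for $r\ge1$. We claim that there is a $\rho$ such that levels $1,\dots,\rho$ are affordable and
$$
\rho=R+1\qquad\text{or}\qquad c_\rho\sqrt{\bar u_\rho}\ge A^2n\theta.\tag{8}
$$

If all levels are affordable, take $\rho=R+1$. Otherwise let $r$ be the first unaffordable level, and put $h=u(t_r)$ and $m=N-h$.

By (7), $\tau_n\le t_r$, so $n\le m$. Also $\tau_m\le t_r\le12k$ and $h<60An\theta/c_r\le10n$. The pair $(n,m)$ is therefore allowed in $\Phi_{1/10}(A^5k)$, which gives $\theta^2\le E_{A^5k}(n,m)$.

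Since $\tau_n/k\le c_r^2$ and $\tau_m/k\le6c_r$, the two terms of (1) with the factor $h^2$ total at most $C\theta^2/A^3$. Hence one of the other two terms is at least $\theta^2/3$.

If $\tau_n/(A^5kn)\ge\theta^2/3$, then (7) gives (8) with $\rho=0$.

Otherwise $\sum_{i=1}^n\tau_{m+1-i}^2\ge(A^5kn\theta)^2/3$. Since $\sum_{i\le n}1/i\le\Lambda/3$, some $i\le n$ satisfies
$$\sqrt i\,\tau_{m+1-i}\ge A^5kn\theta/\sqrt\Lambda .$$
Let $\rho\ge0$ be the least index with $\tau_{m+1-i}\le t_{\rho+1}=36kc_\rho$. Then $\rho<r$ and $\bar u_\rho\ge i$, and (8) follows. This proves the claim.

For a quiet group, (8) cannot hold with $\rho=0$, because $c=A\theta$. So level 1 is affordable, which means
$$
u(36kA\theta)\ge10n_0.\tag{9}
$$
In particular $N\ge10n_0$.

*Step 3: the two distributions.* Apply Lemma 3 to each noisy or quiet group with its $\rho$. Take $\varepsilon=\bar u_\rho/(An)$ if $\rho\le R$, and $\varepsilon=1/2$ otherwise.

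Under hypothesis $a$, draw the sources of each group independently from its $\Pi_a$. The second quiet group is an exception. Its sources are drawn from $\Pi_{1-a}$, and their outputs $W$ are replaced by $\theta-W$. All sources then have mean $a\theta$. Under either hypothesis, one of the quiet groups has level-0 sources with mixing time 1.

There are at most $\Lambda/2$ groups, each with at most $\Lambda/2$ levels. By (iv) and (8), the two laws of all the outputs are within total variation $\Lambda(\Lambda^{-2}+CA^{-3/2})\le0.01$.

*Step 4: the profile is respected.* By (ii), (7) and affordability, a group contains on average at most $C\Lambda^2\bar u_r/A$ sources of level $r\ge1$. By Markov's inequality and a union bound, with probability at least $0.99$ every such count is at most $\bar u_r/\Lambda^2$. Assume this event. A group of rank $n$ then has at most $n$ sources of positive level.

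We must show that for every finite $t\ge1$, at least $N-u(t)$ sources have mixing time at most $t$. This is trivial if $u(t)=N$.

If $1\le N-u(t)\le n_0$, one quiet group supplies $n_0$ sources with mixing time 1.

If $N-u(t)>n_0$, let $n$ be the largest number of the form $2^g(n_0+1)$ that is at most $N-u(t)$. Then $\tau_n\le t$. If there is a full group of rank $n$, it supplies at least $3n\ge N-u(t)$ suitable sources.

If there is no such full group, every group has rank at most $n$. The sources with mixing time above $t$ are then of two kinds:

- Sources of positive level $r$ with $t_r>t$. Since $\bar u_r\le u(t)$, there are at most $u(t)/4$ of these.
- Level-0 sources of one quiet group, and only when $t<36kA\theta$. By (9), there are at most $2n_0\le u(t)/5$ of these.

Their total is at most $u(t)$, as required. Declare the $f$ slowest agents Byzantine, and let them follow the protocol.

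*Step 5: reduction to testing.* Let the gradient sample at $x$ be $\mu x-\sigma W/\Lambda$. By (i), the noise is at most $\sigma$, and $x^\star=a\sigma\theta/(\mu\Lambda)$.

The output $\hat x$ is a randomized function of the outputs of the sources. By Step 3, under one of the hypotheses,
$$|\hat x-x^\star|\ge\frac{\sigma\theta}{2\mu\Lambda}$$
with probability at least $0.49$. By Step 4, some fixed instance that obeys the profile has this error with probability at least $1/3$. The optimality gap is then at least $\sigma^2\theta^2/(8\mu\Lambda^2)$. The theorem follows from the scaling property of $\Phi_\gamma$ noted after (2). ∎

### C. Matching the two bounds

Put $n^\star=\lceil3N/4\rceil$. For $D\ge1$, call a profile *$D$-regular* if $f\le N/4$ and $\tau_{\min\{30n,n^\star\}}\le D\tau_n$ for all $n$. The entries after $\tau_{n^\star}$ are unrestricted.

**Corollary 1.** Every $D$-regular profile satisfies $\Phi_2(CDk)\le\Phi_{1/10}(k)$. Hence Theorem 2 holds for it with $\Phi_2(CD\Gamma k)$ in place of $\Phi_{1/10}(\Gamma k)$.

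*Proof.* Let $(n,m)$ be allowed in $\Phi_{1/10}(k)$.

If $m\ge n^\star$, put $n'=\min\{30n,n^\star\}$. Then $2h<n'\le m$, $3n/4\le n'\le30n$ and $\tau_{n'}\le D\tau_n$. Thus $E_{Dk}(n',m)\le CE_k(n,m)$.

If $m<n^\star$, then $h>N/4$ and $n>N/40$. Hence $\tau_{n^\star}\le D\tau_n\le Dk$, so $(n^\star,n^\star)$ is allowed in $\Phi_2(Dk)$. Moreover, $E_{Dk}(n^\star,n^\star)\le4\tau_n/k\le64E_k(n,m)$.

The scaling property of $\Phi_2$ completes the proof. ∎

## V. An Example with Two Speeds

Let $f\le N/10$. Let $b$ honest agents have mixing-time bound $T$, where $1\le b\le N/10$, and let the others have bound $\tau\le T$. This profile is 1-regular. For $k\ge T$,
$$
\Phi_2(k)\asymp\frac{\tau}{Nk}+\min\Big\{\frac{\tau(f+b)^2}{N^2k},\ \frac{\tau f^2}{N^2k}+\frac{T^2(f^2+b)}{N^2k^2}\Big\}.
$$

For the upper bound, take $n=N-f-b$ and either $m=n$ or $m=N-f$. For the lower bound, suppose that the first $m$ entries include $b'$ slow ones. If $b'=0$, then $h\ge f+b$. If $b'\ge1$, then $h=f+b-b'$, and the second term of (1) is at least
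$$\frac{T^2(h^2+b')}{N^2k^2}\ge\frac{T^2(f^2+b)}{N^2k^2}.$$

Now take $f=0$, $b=\lfloor N/10\rfloor$ and $T\ge N\tau$. There are three regimes.

| Horizon | Order of $\Phi_2(k)$ | Effect of the slow agents |
|---|---|---|
| $T\le k\le T^2/(N\tau)$ | $\tau/k$ | same as Byzantine agents |
| $T^2/(N\tau)\le k\le T^2/\tau$ | $T^2/(Nk^2)$ | their hidden noise dominates |
| $k\ge T^2/\tau$ | $\tau/(Nk)$ | negligible |

If the slow agents could be named, discarding them would give $\tau/(Nk)$ throughout. A bound based on the worst mixing time gives $T/(Nk)$.

## VI. Conclusion

For bounded Markovian noise, a common PŁ cost and a regular profile, formula (2) gives the minimax rate of Byzantine federated optimization, up to logarithmic factors and the condition number. Byzantine agents enter it as agents with infinite mixing time.

We have not determined the sharp logarithms or the sharp dependence on $\kappa$. For profiles with large jumps among the fast agents, the gap between the constants $2$ and $1/10$ remains open.

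## Appendix: Proofs of Lemmas 1–3

We use two standard facts.

*Blocking.* After $\ell=\Lambda\tau$ steps, a chain with mixing time at most $\tau$ is within $2^{-\Lambda}$ of stationarity. Consider at most $K$ time intervals, separated from each other and from the present by at least $\ell$ steps. Couple them one at a time. Given the present, the corresponding pieces of the chain are within total variation $K2^{-\Lambda}$ of independent stationary pieces.

*Bernstein's inequality in Hilbert space* [20]. Let $X_1,\dots,X_p$ be independent and centered, with $\|X_l\|\le B$ and $\sum_l\mathbb E\|X_l\|^2\le V$. With probability at least $1-2e^{-\Lambda}$,
$$
\Big\|\sum_lX_l\Big\|^2\le C(V\Lambda+B^2\Lambda^2).\tag{10}
$$
Combined with the trivial bound $p^2B^2$, this also gives the bound $CpB^2\Lambda$.

### Proof of Lemma 1

Let $\xi_t=g^i_t-\nabla q^i(x_j)$. Cut an interval $I$ into blocks of length $\ell$. The first block and the final incomplete block contribute at most $\sigma\min\{|I|,2\ell\}$ to $\|\sum_I\xi_t\|$. Apply blocking and (10) separately to the remaining odd and even blocks. This gives
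$$\Big\|\sum_{t\in I}\xi_t\Big\|^2\le C\sigma^2\ell\Lambda|I|.$$
Take a union bound over the at most $K^2$ intervals. The whole window is one of them, so the centering by $\bar g^i$ is also controlled. This proves the first inequality in (3).

The even blocks of $\{1,\dots,K\}$ supply $p=\lfloor K/(4\ell)\rfloor\ge K/(8\ell)$ disjoint pairs. Let $X,X'$ be independent stationary block sums of the noise. Let $a$ be the largest number with
$$\Pr(\|X-X'\|\ge a)\ge\min\{1,\Lambda/p\}.$$
Then $\Pr(\|X-X'\|>a)\le\Lambda/p$, so
$$2v^i=\mathbb E\|X-X'\|^2\le a^2+4\sigma^2\ell^2\Lambda/p.$$
Except with probability $e^{-\Lambda}+K2^{-\Lambda}$, some observed pair of block sums differs by at least $a$. The definition of the score then gives $a\le2s^i\sqrt\ell$. The second inequality follows. ∎

### Proof of Lemma 2

Label the $m$ fastest honest agents $1,\dots,m$ in order, and put $\ell_i=\Lambda\tau_i$. Assume (3) for all of them. This gives the stated bound on $s_{(i)}$.

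Condition on everything up to step 3 of the iteration. The set $\mathcal G=\mathcal S\cap\{1,\dots,m\}$ is now fixed, and $n-h\le|\mathcal G|\le n$.

Cut the report window of agent $i\in\mathcal G$ into blocks of length $\ell_i$ and at most one shorter block. By (3), the stationary second moments of their noise sums total at most
$$\frac K{\ell_i}v^i+\sigma^2\ell_i^2\le V_i:=2Ks_{(n)}^2+17\sigma^2\Lambda\ell_i^2 .$$
The chains are independent, and the report window starts at least $\ell_i$ steps after the selection. Apply blocking and (10) to the odd and even blocks, first for each agent and then for all of $\mathcal G$. With the required probability,
$$
\|y^i-\nabla q^i(x_j)\|^2\le\frac{C\Lambda V_i}{K^2}\quad(i\in\mathcal G),\qquad\Big\|\sum_{i\in\mathcal G}\big(y^i-\nabla q^i(x_j)\big)\Big\|^2\le\frac{C\Lambda}{K^2}\sum_{i\in\mathcal G}V_i .\tag{11}
$$

Let $F=\nabla q_{\mathcal H}(x_j)$ and $\varrho=\max_{i\in\mathcal G}\|y^i-F\|$. The ball in step 5 has radius at most $2\varrho$. Since $n-h>h$, it contains a report from $\mathcal G$. Every averaged report is therefore within $5\varrho$ of $F$.

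The averaged set omits at most $h$ members of $\mathcal G$ and includes at most $h$ other agents. Hence
$$(n-h)\|\hat g_j-F\|\le\Big\|\sum_{i\in\mathcal G}(y^i-F)\Big\|+6h\varrho .$$

The vectors $\nabla q^i(x_j)-F$ sum to zero over $\mathcal H$. Their sum over $\mathcal G$ thus has norm at most $\zeta(N-n+h)\|F\|$. Using (11) and $n-h\ge n/2$,
$$
\|\hat g_j-F\|\le\frac{2\zeta(N-n+7h)}n\|F\|+\frac{C\sqrt\Lambda}{nK}\Big(\sum_{i\in\mathcal G}V_i+h^2\max_{i\in\mathcal G}V_i\Big)^{1/2}.
$$
Condition (4) and the inequality $\sum_{i\in\mathcal G}\tau_i^2\le\sum_{i=m-n+1}^m\tau_i^2$ give (5). ∎

### Proof of Lemma 3

*Step 1: a family of sources.* The state consists of bits $Y_0,Y_1,\dots$, all initially zero. At each step, independently, bit $r$ receives one of three *marks*:

- "keep", with probability $1-p_r$;
- "set to 1", with probability $p_r(\beta_r+c_rz_r)$;
- "set to 0", with the remaining probability.

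We take $p_r=1/(kc_r)$ and $\beta_r=0$, except that $p_0=1/\tau$ and $\beta_0=1/2$ in the noisy case. These probabilities are valid for $r\le R$ and parameters $z_r\in[0,3]$. The output and its mean are
$$W=\sum_r(-1)^r(Y_r-\beta_r),\qquad M(z)=\sum_r(-1)^rc_rz_r .$$

A bit with $\beta_r=z_r=0$ stays zero and is omitted from the state. Step 4 may add one *twin* bit with the same scale as the last bit. There are at most $R+2$ bits, so the range of $W$ is as required in (i).

Two copies of the chain that use the same marks coalesce once every bit has been set. Suppose that $r\ge1$ and that only bits $0,\dots,r$ and a possible twin are present. Since $1/p_0\le kc_1$, the probability of not coalescing within $\lfloor t_r\rfloor\ge5kc_r$ steps is at most
$$2e^{-5}+\sum_{i\ge0}e^{-5\cdot6^i}<\tfrac12 .$$
So the mixing time is at most $t_r$. The noisy bit $Y_0$ alone has mixing time at most $\tau$.

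*Step 2: matching moments suffices.* The outputs are a fixed function of the marks. The marks have law
$$P_z=\bigotimes_r(\alpha_r+z_r\psi_r)^{\otimes k},$$
where $\alpha_r$ is a probability vector and the entries of $\psi_r$ sum to zero.

In the $r$-th factor, the coefficient of $z_r^l$ has $\ell_1$ norm at most $2^l/\sqrt{l!}$. If $\beta_r=0$, this follows from $\|\psi_r\|_1=2/k$. For the noisy bit, put $\chi=\sum\psi_0^2/\alpha_0=1/(9k)$. By orthogonality, the density of the coefficient has squared $L^2(\alpha_0^{\otimes k})$ norm $\binom kl\chi^l$, which gives the same bound.

For parameters in $[0,3]$, the terms of $P_z$ of total degree above $\Lambda$ therefore have norm at most
$$2^{-\Lambda}\Big(\sum_{l\ge0}\frac{12^l}{\sqrt{l!}}\Big)^{R+2}\le\frac1{N\Lambda^2}.$$
Here we used $R\le\log k$ and took $C_0$ large.

Write $\nu\equiv\nu'$ if two measures agree on all polynomials of degree at most $\Lambda$. For probability measures on this parameter box, we have shown that
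$$
\nu\equiv\nu'\quad\Longrightarrow\quad\Big\|\int P_z\,d\nu-\int P_z\,d\nu'\Big\|_{\rm TV}\le\frac1{N\Lambda^2}.\tag{12}
$$

*Step 3: moving the discrepancy up one scale.* Let $\delta_r=\theta/c_r\le1/(4\Lambda^2)$, and let $[t]$ denote the unit mass at $t$.

Let $\phi$ be a polynomial of degree at most $\Lambda$. A. A. Markov's inequality states that $\sup_{[0,1]}|\phi'|\le2\Lambda^2\sup_{[0,1]}|\phi|$. It implies $\sup_{[0,1]}|\phi|\le2\sup_{[\delta_r,1]}|\phi|$, and then
$$|\phi(\delta_r)-\phi(0)|\le4\Lambda^2\delta_r\sup_{[\delta_r,1]}|\phi| .$$
By the Hahn–Banach and Riesz theorems, the functional $\phi\mapsto\phi(\delta_r)-\phi(0)$ is represented by a signed measure on $[\delta_r,1]$ of norm at most $4\Lambda^2\delta_r$. The functional vanishes on constants. So the positive and negative parts $\omega,\omega'$ of this measure have equal mass, at most $2\Lambda^2\delta_r$, and
$$
[0]+\omega\equiv[\delta_r]+\omega'.\tag{13}
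$$

For $r=0,\dots,R$ we now construct probability measures $\nu_r,\nu_r'$ on vectors $(z_0,\dots,z_r)\in[0,2]^r\times[0,1]$ with two properties:

- $M$ equals a constant $M_r$ on the support of $\nu_r$ and a constant $M_r'$ on that of $\nu_r'$. Here $\{M_r,M_r'\}=\{0,\theta\}$ and $M_r'-M_r=(-1)^r\theta$.
- $\nu_r'\equiv\nu_r*[\delta_r]$, where $*$ is convolution in coordinate $r$.

Start with $\nu_0=[0]$ and $\nu_0'=[\delta_0]$. Their sources have level 0 and satisfy (iii).

Given stage $r$, form
$$\tilde\nu=\nu_r+\nu_r*\omega,\qquad\tilde\nu'=\nu_r'+\nu_r*\omega',$$
and divide both by their common mass. By (13), $\tilde\nu\equiv\tilde\nu'$. Assign level $r+1$ to the added parts. Their probability is at most $2\Lambda^2\delta_r=12\Lambda^2\theta/c_{r+1}$, and later normalizations only reduce it.

The added points need not have the correct mean. If $r<R$, we correct it by appending the coordinate
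$$z_{r+1}=\frac{(-1)^r(M(z)-M_r)}{c_{r+1}}\ \text{ under }\tilde\nu,\qquad z_{r+1}=\frac{(-1)^r(M(z)-M_r')}{c_{r+1}}\ \text{ under }\tilde\nu'.$$
This restores the means $M_r$ and $M_r'$. Old points receive $z_{r+1}=0$. A point created by a shift $t\in[\delta_r,1]$ receives $t/6$ or $(t-\delta_r)/6$, and both values lie in $[0,1]$.

The two appended coordinates are affine functions of $z$, and the first exceeds the second by $\delta_{r+1}$. Affine maps preserve $\equiv$. We may therefore take $\nu_{r+1}$ to be the image of $\tilde\nu'$ and $\nu'_{r+1}$ to be the image of $\tilde\nu$.

*Step 4: stopping at level $\rho$.* Each case below produces two distributions over sources. We name them $\Pi_0$ and $\Pi_1$ according to their means.

*Case $\rho=R+1$.* Use $\tilde\nu$ and $\tilde\nu'$ from stage $R$. For a point $z$ of level $R+1$, first draw a sequence of $k$ outputs according to $P_z$. Let the source replay this sequence along a deterministic path and then enter an absorbing state whose output is the required mean. Its mixing time is at most $k+1\le t_{R+1}$. The law of its first $k$ outputs is unchanged, so (12) gives (iv).

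*Case $\rho=0$.* This occurs only in the noisy case. Use $\nu_0$ and $\nu_0'$. The $\chi^2$ divergence between the two mark laws is $(1+\delta_0^2/(9k))^k-1\le C\delta_0^2$. Since the Kullback–Leibler divergence is additive and at most $\chi^2$, Pinsker's inequality gives (iv).

*Case $1\le\rho\le R$.* Add a twin bit with scale $c_\rho$ and sign opposite to that of bit $\rho$, and set its parameter to zero. Let $e$ be the unit vector of coordinate $\rho$, and let $w$ be $e$ plus the unit vector of the twin. Then $M(w)=0$. Write $\delta=\delta_\rho$.

With probability $1-\varepsilon$, the two distributions draw from $\nu_\rho$ and $\nu_\rho'$, respectively. With probability $\varepsilon$, both draw $z\sim\nu_\rho$, and they use $z+w$ and $z+w+\delta e$, respectively. These last sources have the correct means and are assigned level $\rho$.

Put $Q_v=\int P_{z+v}\,d\nu_\rho(z)$. The first mark law is
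$$Q=(1-\varepsilon)Q_0+\varepsilon Q_w .$$
By (12), the second is within $1/(N\Lambda^2)$ of
$$Q'=(1-\varepsilon)Q_{\delta e}+\varepsilon Q_{w+\delta e}.$$
Since $Q\ge\varepsilon Q_w$ and $(x,y)\mapsto x^2/y$ is jointly convex,
$$
\chi^2(Q'\|Q)\le\frac1\varepsilon\ \sup_{z\in\operatorname{supp}\nu_\rho}\ \max_{v\in\{0,w\}}\sum\frac{(P_{z+v+\delta e}-P_{z+v})^2}{P_{z+w}},\tag{14}
$$
where the sum runs over mark sequences.

At $y=z+w$, the last two parameters lie in $[1,2]$. Since $1/c_\rho\ge3$, each of these two bits satisfies
$$\chi_r:=\sum\frac{\psi_r^2}{\alpha_r+y_r\psi_r}=\frac1k\Big(\frac1{y_r}+\frac1{1/c_\rho-y_r}\Big)\le\frac2k .$$
For $v,v'$ supported on these two coordinates, independence gives
$$\sum\frac{P_{y+v}P_{y+v'}}{P_y}=\prod_r(1+\chi_rv_rv_r')^k .$$
The second derivatives of the right side are bounded by an absolute constant when all entries of $v,v'$ lie in $[-1,1]$. The sum in (14) is a mixed second difference of this function with step $\delta$, so it is at most $C\delta^2$.

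Hence $\chi^2(Q'\|Q)\le C\delta^2/\varepsilon$. Pinsker's inequality for $n'$ independent copies, together with the error from (12), gives (iv). ∎
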